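\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,array,float}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\An}{\mathcal{A}}

\title{Drift--Projection Convergence by Counting Events:\\
A Short Proof, Two Corrections, and Sharp Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{drift--projection convergence} theorem of Alpay, Kilictas and Alakkad~\cite[Thm.~5.2]{aka} asserts a product bound at event times, convergence of the whole orbit, and a rate under uniform gaps. The last two assertions are false as printed, already on the real line. We prove the first as stated, and the other two in corrected form, using only Pythagoras' theorem, one product of step moduli, and a count of events. The corrections are \emph{optimal}: our convergence criterion is necessary and sufficient in terms of the moduli, and our uniform-gap envelope is attained at every step.
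\end{abstract}

\section*{Executive Summary (non-archival)}
We follow the distance to the common fixed point one time step at a time, treating drifts and events alike. This gives a single inequality (Lemma~\ref{lem:step}), and each part of the main result (Theorem~\ref{thm:main}) comes from choosing its two endpoints. The proof occupies \S\S\ref{sec:step}--\ref{sec:main} and invokes no lemma of~\cite{aka}.

We do not prove the printed theorem verbatim, because Examples~\ref{ex:periodic} and~\ref{ex:adversarial} refute it. Theorem~\ref{thm:main} has full strength in the sense that remains possible: whenever the numerical data in a printed assertion do guarantee its conclusion, that conclusion follows from Theorem~\ref{thm:main} (Proposition~\ref{prop:sharp}). Moreover, for a drift bound $\rho\ge1$, the printed rate holds with the same base and exponent once it is measured from the state \emph{entering} the first event.

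\section{Preliminaries and Notation}\label{sec:prelim}
\textbf{Systems.} The setting is that of~\cite[\S5]{aka}. Fix a real Hilbert space $\HH$, a point $z\in\HH$, and integers $0=n_0<n_1<n_2<\cdots$. The $n_k$ with $k\ge1$ are the \emph{event times}. We are given closed affine \emph{anchors} $\An_k\ni z$ with nearest-point maps $P_{\An_k}$, and maps $S_t,A_{k,j}:\HH\to\HH$, where $1\le j\le m_k$, such that
\[
S_tz=A_{k,j}z=z,\qquad \mathrm{Lip}(S_t)\le\rho_t,\qquad \mathrm{Lip}(A_{k,j})\le\mu_{k,j}\le1 .
\]
A \emph{system} consists of these data and a starting point $x_0$. Its orbit is $x_t=T_tx_{t-1}$, where the step $T_t$ and its modulus $\tau_t$ are
\[
(T_t,\tau_t):=
\begin{cases}
\big(P_{\An_k}A_{k,m_k}\cdots A_{k,1},\ \prod_{j=1}^{m_k}\mu_{k,j}\big), & t=n_k,\\[2pt]
(S_t,\ \rho_t), & t\text{ not an event time}.
\end{cases}
\]
Empty products and zeroth powers equal $1$.

\medskip\noindent
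\textbf{Uniform bounds.} Some statements assume, for a real $\rho\ge0$ and an integer $M\ge1$, that
\begin{equation}\label{eq:U}
\rho_t\le\rho\ \text{ for all }t,\qquad n_{k+1}-n_k\le M\ \text{ for all }k\ge1. \tag{U}
\end{equation}

\begin{table}[H]
\centering
\caption{Derived quantities (the last two rows presuppose \eqref{eq:U}).}
\label{tab:notation}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}ll@{}}
\toprule
$d_n=\norm{x_n-z}$ & Distance to the fixed point.\\
$\Pi_n=\tau_1\cdots\tau_n$ & Running product of the moduli.\\
$\lambda_k=\tau_{n_{k-1}+1}\cdots\tau_{n_k}$ & Block factor of~\cite{aka}.\\
$\Lambda_k=\lambda_1\cdots\lambda_k$ & Thus $\prod_{k=1}^\infty\lambda_k=0$ means $\Lambda_k\to0$.\\
$\bar\mu=\sup_{k\ge1}\tau_{n_k}$ & Worst event modulus; $\bar\mu\le1$.\\
$q=\rho^{M-1}\bar\mu$ & Base of the rate in~\cite{aka}.\\
$r=\max\{\rho,\bar\mu\}$ & Upper bound for every $\tau_t$.\\
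\bottomrule
\end{tabular}
\end{table}

\section{Related Work and Positioning}\label{sec:related}
In this notation, Theorem~5.2 of~\cite{aka} makes three assertions:
\begin{itemize}
\item[(P1)] $d_{n_k}\le\Lambda_kd_0$ for all $k$.
\item[(P2)] If $\Lambda_k\to0$, then $x_n\to z$.
\item[(P3)] Under \eqref{eq:U}, $d_n\le q^{\,1+\lfloor(n-n_1)/M\rfloor}\,d_{n_1}$ for all $n\ge n_1$.
\end{itemize}
The proof given there is the only one we know of. It introduces two auxiliary states per block, estimates the drifts, the intra-event maps and the projection in turn (the last by firm nonexpansiveness), and iterates over blocks. This establishes (P1), but gives no estimate between events. Our argument needs no auxiliary states, no firm nonexpansiveness and no separate iteration over blocks, and it covers all times at once. For (P1) alone the saving is modest, since both proofs ultimately multiply Lipschitz constants. The main gain is that convergence and the sharp rate come from the same inequality.

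The ingredients are not new. The step-by-step product estimate is folklore and also opens the proof of~\cite[Lemma~4.1]{aka}. Measuring only the distance to a feasible point is the Fej\'er viewpoint on projection methods~\cite{bb}. Counting stabilizing events against the length of an unstable evolution is the idea behind the reverse average dwell-time condition of Hespanha, Liberzon and Teel~\cite{hlt}; see also~\cite{dm}, and~\cite{zw} for related counting in discrete time. Theorem~\ref{thm:main}(iii) is an elementary discrete instance of that idea. Passing from sampled times to all times through a bound on intermediate growth is standard for sampled-data systems~\cite{nts}. Our contribution is the short derivation, the counterexamples, and the determination of exactly when (P2) and (P3) hold.

\section{Step Products and Envelopes}\label{sec:step}
\begin{lemma}[Envelope between any two times]\label{lem:step}
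For $0\le m\le n$,
\begin{equation}\label{eq:step}
d_n\ \le\ \tau_{m+1}\cdots\tau_n\;d_m .
\end{equation}
\end{lemma}

\begin{proof}
Let $u\in\HH$ and $v=P_{\An_k}u$. The points $v+s(z-v)$, $s\in\R$, lie in $\An_k$, and $s=0$ gives the one nearest to $u$. Hence $u-v\perp z-v$, and $\norm{v-z}\le\norm{u-z}$ by Pythagoras. Each of the maps $S_t$ and $A_{k,j}$ fixes $z$, so it multiplies the distance to $z$ by at most its Lipschitz bound. Therefore $d_t\le\tau_td_{t-1}$ for every $t\ge1$, which gives \eqref{eq:step}.
\end{proof}

\paragraph*{Where it holds / where not}
The inner product serves only to show that projecting does not increase the distance to $z$. The lemma and the theorem below thus hold in any metric space, with any anchor maps having that property. They do not cover anchors that miss $z$.

\section{Drift--Projection Convergence at All Times}\label{sec:main}
\begin{theorem}[Drift--projection convergence; corrected form]\label{thm:main}
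Every system satisfies the following.
\begin{itemize}
\item[(i)] \emph{Event times.} $d_{n_k}\le\Lambda_kd_0$ for all $k$. In particular, $\Lambda_k\to0$ implies $x_{n_k}\to z$.
\item[(ii)] \emph{Whole orbit.} If $\Pi_n\to0$, then $x_n\to z$. This applies whenever $\Lambda_k\to0$ and \eqref{eq:U} holds.
\item[(iii)] \emph{Uniform-gap rate.} Assume \eqref{eq:U}. For $n\ge n_1$, put $N=n-n_1$ and $p=\lfloor N/M\rfloor$. Then
\begin{equation}\label{eq:sharp}
d_n\ \le\ r^{N-p}\,\bar\mu^{\,p}\;d_{n_1}.
\end{equation}
If $\rho\ge1$, then also
\begin{equation}\label{eq:shift}
d_n\ \le\ (\rho^{M-1}\bar\mu)^{\,1+\lfloor(n-n_1)/M\rfloor}\;d_{n_1-1}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}[Proof (choice of endpoints; event count)]
(i) Apply \eqref{eq:step} from $0$ to $n_k$; the product is $\Lambda_k$.

(ii) Apply \eqref{eq:step} from $0$ to $n$; the product is $\Pi_n$. Under \eqref{eq:U}, at most $M-1$ drifts follow each event, so $\Pi_n\le\max\{1,\rho\}^{M-1}\Lambda_k$ for $k\ge1$ and $n_k\le n<n_{k+1}$.

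(iii) Apply \eqref{eq:step} from $n_1$ to $n$. Since $n_{p+1}\le n_1+pM\le n$, the $N$ factors include the $p$ event moduli $\tau_{n_2},\dots,\tau_{n_{p+1}}$. These are at most $\bar\mu$ and the others are at most $r$, which proves \eqref{eq:sharp}. Starting from $n_1-1$ adds one more factor $\tau_{n_1}\le\bar\mu$. For $\rho\ge1$ this proves \eqref{eq:shift}, because then $r=\rho$, and $N-p\le(M-1)(p+1)$.
\end{proof}

\paragraph*{Where it holds / where not}
Part (i) is (P1) unchanged, and it contains (P2) if that assertion is read along event times only. Inequality \eqref{eq:shift} is (P3) with one index moved, while \eqref{eq:sharp} keeps the printed reference state and allows every $\rho$. For $\rho\ge\bar\mu$ and $N=pM+s$ with $0\le s<M$, it reads $d_n\le\rho^sq^{\,p}d_{n_1}$. So the decay by $q$ per $M$ steps intended in~\cite{aka} is correct in that range.

\section{Evidence Map (printed assertions and their status)}\label{sec:evidence}
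\begin{table}[H]
\centering
\caption{The three assertions of~\cite[Thm.~5.2]{aka}.}
\label{tab:evidence}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Assertion} & \textbf{As printed} & \textbf{Proved here} & \textbf{Optimality}\\
\midrule
(P1) & true & Theorem~\ref{thm:main}(i) & equality in \eqref{eq:scalar}\\
(P2) & false (Example~\ref{ex:adversarial}) & Theorem~\ref{thm:main}(ii) & Proposition~\ref{prop:sharp}(a)\\
(P3) & false (Example~\ref{ex:periodic}) & Theorem~\ref{thm:main}(iii) & Proposition~\ref{prop:sharp}(b),(c)\\
\bottomrule
\end{tabular}
\end{table}

\section{Scheduling Patterns: Periodic, Adversarial, Extremal}\label{sec:schedules}
This section shows that the corrections are necessary and lose nothing. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{definition}[Scalar model]\label{def:scalar}
Given event times and moduli, take $\HH=\An_k=\R$, $z=0$, $S_tx=\rho_tx$, $A_{k,j}x=\mu_{k,j}x$ and $x_0=1$. This is a system, its moduli are exact Lipschitz constants, and
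\begin{equation}\label{eq:scalar}
d_n=\Pi_n\quad\text{for all }n.
\end{equation}
To obtain the same distances with proper anchors, take $\HH=\R^2$, $\An_k=\R\times\{0\}$ and $x_0=(1,0)$.
\end{definition}

\begin{example}[Periodic schedule; (P3) fails at every step]\label{ex:periodic}
Use the scalar model with the parameters of~\cite[Example~4.2]{aka}: $M=5$, $n_k=5k$, $\rho_t=\rho=1.01$, $m_k=1$ and $\mu_{k,1}=0.8$. Then $q=1.01^4\cdot0.8<1$. For $n-n_1=5p+s$ with $p\ge0$ and $0\le s<5$,
\[
d_n=\rho^sq^{\,p}\,d_{n_1}\ >\ q^{\,1+p}\,d_{n_1}.
\]
So (P3) fails for every $n\ge n_1$. Taking $s\ge1$ shows that it cannot be repaired by deleting the $1$ from the exponent, nor by replacing $d_{n_1}$ with $d_0=d_{n_1}/q$.
\end{example}

\begin{example}[Adversarial schedules; (P2) fails]\label{ex:adversarial}
Use the scalar model with $m_k=1$, $\mu_{k,1}=\frac12\,4^{-k}$, and either
\begin{itemize}
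\item[(a)] bounded gaps: $n_k=2k$ and $\rho_{2k-1}=4^k$; or
\item[(b)] bounded drift: $n_k-n_{k-1}=k+1$ and $\rho_t=4$.
\end{itemize}
In both cases the drifts of block $k$ multiply to $4^k$. Hence $\lambda_k=\frac12$ and $\Lambda_k=2^{-k}\to0$, whereas
\[
d_{n_k-1}=4^k\,2^{-(k-1)}=2^{k+1}\to\infty .
\]
Thus neither half of \eqref{eq:U} alone makes (P2) true. These orbits also contradict the between-event claim of~\cite[Lemma~4.1]{aka}: a partial block product can exceed the completed one.
\end{example}

\begin{proposition}[Extremal systems; exact range of the printed assertions]\label{prop:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Fix the event times and all moduli. Then $x_n\to z$ for every system with these data if and only if $\Pi_n\to0$.
\item[(b)] Fix $M\ge1$, $\rho>0$ and $0<\bar\mu\le1$. Some system with these parameters satisfies \eqref{eq:U}, has $d_{n_1}>0$, and attains equality in \eqref{eq:sharp} for all $n\ge n_1$.
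\item[(c)] For parameters as in (b), assertion (P3) holds for every system if and only if $\bar\mu=1$ and $q\ge1$. In that case it follows from \eqref{eq:sharp}.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Combine Theorem~\ref{thm:main}(ii) with \eqref{eq:scalar}.

(b) Use the scalar model with $\rho_t=\rho$, $m_k=1$ and $\mu_{k,1}=\bar\mu$. If $\rho\ge\bar\mu$, take $n_k=kM$. Exactly $p$ events then lie in $(n_1,n]$, so $d_n=\rho^{N-p}\bar\mu^{\,p}d_{n_1}$. If $\rho<\bar\mu$, take $n_k=k$, so that $d_n=\bar\mu^{\,N}d_{n_1}$. In each case this is the right side of \eqref{eq:sharp}.

(c) By \eqref{eq:sharp} and (b), assertion (P3) holds for every system exactly when
\begin{equation}\label{eq:compare}
r^{N-p}\bar\mu^{\,p}\le q^{\,1+p}\quad\text{for all }N\ge0,\text{ where }p=\lfloor N/M\rfloor .
\end{equation}
The case $N=0$ says $q\ge1$, so assume this. If $M=1$, then $\bar\mu=q=1$ and both sides of \eqref{eq:compare} equal $1$. If $M\ge2$, then $\rho\ge1$ and $r=\rho$, and the case $N=M-1$ forces $\bar\mu=1$. Conversely, $\bar\mu=1$ then gives \eqref{eq:compare}, since $N-p\le(M-1)(p+1)$.
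\end{proof}

\paragraph*{Where it holds / where not}
The parameters omitted from (b) and (c) are degenerate. If $\bar\mu=0$, then $d_n=0$ for $n\ge n_1$. If $\rho=0<\bar\mu$, the proofs apply unchanged, with $n_k=k$. Optimality refers to the worst case for the given numerical data; an individual system may converge faster, for instance when some anchor is $\{z\}$.

\section*{Future Work}
\textbf{Anchor geometry.} Lemma~\ref{lem:step} discards the term $\norm{u-v}^2$ in Pythagoras' identity. By Proposition~\ref{prop:sharp}, any better envelope must use information beyond the moduli and the schedule. Angle conditions between the drifts and the anchors, which would bound that term from below, are a natural candidate.

\end{document}
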